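\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,stmaryrd,hyperref}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{assA}{Assumption A}
\newtheorem*{assB}{Assumption B}
\newtheorem*{assC}{Assumption C}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sC}{\mathcal{C}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sG}{\mathcal{G}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lbrs}[1]{\llbracket #1 \rrbracket}

\title[Convergence of the DGM and its feedback controls]{The Deep Galerkin Method for Finite State Mean Field Control: Nonconvex Costs and Sharp Rates for the Optimal Control}
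\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For convex finite state mean field control problems, Hofgard, Sun, and Cohen proved that the $L^\infty$-loss $L$ of the deep Galerkin method can be driven to zero, and that the networks then converge uniformly to the value function. We keep their loss and strengthen this theorem in two ways. First, if the output layer takes a minimum, the theorem holds for all Lipschitz costs, with error $O(L)$. Second, for running costs that are strongly convex in the control, the learned feedback controls also converge, at every point of differentiability of the value function before the terminal time. The only condition on the networks is $\sqrt L\log K\to0$, where $K$ bounds their first two derivatives. For convex problems, the uniform error of the control away from the terminal time is at most of order
\[
\min\big\{1,\ \sqrt{LK},\ L^{1/3}+\sqrt L\log K\big\},
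\]
and one two-state problem attains this order in every regime. It follows that the learned control is nearly optimal for the $N$-agent problem, with no relation required between $N$ and the network.
\end{abstract}

\maketitle

\noindent{\bf AMS Classification:} 49L12, 49N35, 49N80, 68T07, 35A35, 60J27.

\section{Introduction}
This paper concerns neural network solutions of the Hamilton--Jacobi--Bellman (HJB) equation
\begin{align}
\label{eq:hjb}
\begin{split}
&-\partial_tV(t,m)+\sum_{i\in\lbrs d}m_iH^i(t,m,D^iV(t,m))=0,\\
&V(T,m)=G(m):=\sum_{i\in\lbrs d}m_ig^i(m),
\end{split}
\end{align}
posed on $\Omega:=[0,T]\times S_d$. Here $S_d$ is the simplex of probability vectors on $\lbrs d:=\{1,\dots,d\}$, and $D^iV:=(\nabla V\cdot(e_j-e_i))_{j\ne i}$. The solution is the value function of a mean field control problem (MFCP).

The deep Galerkin method (DGM) of \cite{SS} trains a network to make the residual of a PDE small. Hofgard, Sun, and Cohen \cite{HSC} apply it to \eqref{eq:hjb}, with the residual measured in the uniform norm. Under convexity assumptions that give $V\in\sC^{1,1}(\Omega)$, they show that this loss can be made arbitrarily small and that vanishing loss implies uniform convergence to $V$ \cite[Theorems 3.4 and 3.9]{HSC}.

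We address two questions left by that result. The first, raised in the conclusion of \cite{HSC}, is whether the regularity of $V$ can be dropped. The second is whether the method also finds the optimal control. The control is computed from the gradient of the network, so its convergence does not follow from uniform convergence of the network.

\subsection{Mean Field Control Problems}
\subsubsection{Literature review}
An MFCP describes a large population of cooperating agents; see \cite{CD} for the general theory. The finite state theory used here is due to Cecchin \cite{Cec}. He identifies $V$ as the unique viscosity solution of \eqref{eq:hjb}, proves that it is a classical solution for smooth convex costs, and quantifies the convergence of the $N$-agent problem. Without convexity, $V$ is Lipschitz but need not be differentiable.

\subsubsection{MFCP model}
Fix $M>0$ and let $A$ be the set of arrays $a=(a_{ij})_{i\ne j}$ of transition rates in $[0,M]$. The rows of $a$ are denoted by $a^i$. Given a running cost $f$, put
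\[
b(m,a):=\sum_{i\ne j}m_ia_{ij}(e_j-e_i),\qquad F(t,a,m):=\sum_{i}m_if(t,i,a^i,m).
\]
A \emph{control} is a measurable $A$-valued function of time. The \emph{flow} of a control $\alpha$ from $z=(t,m)$ is the solution of $\dot\mu_s=b(\mu_s,\alpha_s)$ with $\mu_t=m$. The cost and the value function are
\[
J(z,\alpha):=\int_t^TF(s,\alpha_s,\mu_s)\,ds+G(\mu_T),\qquad V(z):=\inf_\alpha J(z,\alpha),
\]
and the Hamiltonians in \eqref{eq:hjb} are
\begin{equation}
\label{eq:ham}
H^i(t,m,p):=\max_{a\in[0,M]^{d-1}}\{-a\cdot p-f(t,i,a,m)\}.
\end{equation}

In the $N$-agent problem, agent $k$ has state $X^k_s\in\lbrs d$ and jumps with rates $\beta^k(s,\mathbf X_s)\in[0,M]^{d-1}$. Writing $\mu^N_s$ for the empirical distribution of the agents, their common cost is
\[
J^N(\beta):=\E\Big[\int_t^T\frac1N\sum_{k=1}^Nf\big(s,X^k_s,\beta^k(s,\mathbf X_s),\mu^N_s\big)ds+G(\mu^N_T)\Big].
\]
The process $\mu^N$ takes finitely many values. A bound on a learned feedback in $L^2(\Omega)$ therefore gives no information about its performance in this problem, and we seek pointwise bounds.

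\subsection{Numerical Solutions to High-Dimensional HJB Equations}
Several recent works bound the error of the \emph{value} by a residual. Liu \cite{Liu} obtains error bounds and optimality gaps for $\sC^1$ approximations, and Nakano \cite{Nak} obtains rates when a smooth solution exists. For nonsmooth solutions of first-order equations, \cite{BET,KKCK} replace the PDE residual by that of a monotone finite difference scheme. A minimum of smooth functions is a familiar ansatz in max-plus methods \cite{McE}, and it appears in the network architectures of \cite{DM}. The closest work to our existence result is that of Kunisch and V\'asquez-Varas \cite{KV2}, who approximate a given semiconcave function and its gradient by smoothed minima.

Less is known about the \emph{control}. For second-order equations, elliptic regularity gives access to the policy in the uniform norm \cite{KKKC}, but this tool is absent for \eqref{eq:hjb}. For first-order equations, \cite{KV1} bounds the cost of feedbacks built from regularizations of $V$. For an arbitrary network with loss $L$ and with first and second derivatives bounded by $K$, the best pointwise bound known to us is the one given by interpolation, $O(\sqrt{LK})$. It yields convergence only if $K=o(1/L)$.

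\subsection{Main Results}
We allow the network to end in a minimum over finitely many branches. With one branch, this is the setting of \cite{HSC}. Our results are as follows.
\begin{itemize}
\item For Lipschitz costs, the loss can be made arbitrarily small (Theorem~\ref{th:exist}), and $\|\varphi-V\|_\infty\le\max\{1,T\}L(\varphi)$ for every network $\varphi$ (Theorem~\ref{th:value}). This removes the convexity and differentiability assumptions from both theorems of \cite{HSC}. Example~\ref{ex:nonconvex} shows that smooth networks do not suffice for this.
\item Our main result, Theorem~\ref{th:control}, shows that the learned controls converge as soon as $\log K=o(L^{-1/2})$, and gives a pointwise rate. It requires strong convexity in the control, but no convexity in $m$.
\item For convex problems and smooth networks, the uniform error of the control on $[0,T']\times S_d$, $T'<T$, is $O(\omega(L,K))$, where
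\begin{equation}
\label{eq:omega}
\omega(\eps,K):=\min\big\{1,\ \sqrt{\eps K},\ \eps^{1/3}+\sqrt\eps\log K\big\}.
\end{equation}
Theorem~\ref{th:sharp} gives a matching lower bound. In particular, the worst-case error is of order $\eps^{1/3}$ throughout the range $\eps^{-1/3}\le K\le\exp(\eps^{-1/6})$, and the growth condition on $K$ is optimal.
\item Corollary~\ref{cor:N} transfers the estimate to the $N$-agent problem.
\end{itemize}

The value estimate is the classical verification argument, run along sample-and-hold trajectories as in \cite{CLSS}. For the controls, we show that the trajectory generated by the network is almost optimal between its own endpoints on every time scale, and we sum the resulting oscillation bounds over dyadic scales. The logarithm has a precedent in the work of Khanin, Khmelev, and Sobolevskii \cite{KKS}, who found a sharp logarithmic bound on the velocities of unconstrained Lagrangian minimizers in bounded time-dependent potentials. In our setting the rates are constrained and the dynamics degenerate on the boundary of $S_d$, so straight segments are not always admissible competitors. Lemma~\ref{lem:replace} provides a substitute.

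\subsection{Notation}
Derivatives, interiors, and Lebesgue measure are taken relative to the affine hull of $\Omega$ or $S_d$. We write $D\psi=(\partial_t\psi,\nabla\psi)$. Differentiability at a boundary point means that a first-order expansion holds within $\Omega$. Differences of controls are measured by their mean square over the population:
\[
|a|_m:=\Big(\sum_im_i|a^i|^2\Big)^{1/2}.
\]
Every flow is Lipschitz in time, uniformly in the control, and satisfies $\dot\mu^i\ge-dM\mu^i$. Hence
\begin{equation}
\label{eq:weights}
|a|_{\mu_t}\le e^{dMT/2}|a|_{\mu_s}\qquad\text{for }s\ge t.
\end{equation}
Constants denoted by $C$ depend only on $d,T,M$ and the costs. They never depend on the network.

\subsection{Organization}
Section~\ref{sec:assumptions} lists the assumptions and some known facts. Section~\ref{sec:main} contains the convergence theorems and their proofs. Section~\ref{sec:examples} shows by examples that they are sharp.

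\section{Assumptions and Known Results for the MFCP}
\label{sec:assumptions}
\subsection{Assumptions for the MFCP}
Assumption A is in force throughout. The other two are used only where stated.

\begin{assA}
$F$ is continuous, and it is Lipschitz in $(t,m)$ uniformly in $a$. The function $G$ is Lipschitz.
\end{assA}

\begin{assB}
$f$ is $\sC^1$ in $a$, and $\nabla_af$ is Lipschitz in $(t,m)$ uniformly in $a$. For some $\lambda>0$, the function $a\mapsto f(t,i,a,m)-\lambda|a|^2$ is convex for all $t,i,m$.
\end{assB}

\begin{assC}
{\rm(C1)} $G$ and $F(\cdot,a,\cdot)$ are $\sC^{1,1}$, uniformly in $a$. {\rm(C2)} The function $\sum_im_if(t,i,(w_{ij}/m_i)_{j\ne i},m)$ is convex in $(w,m)$, for $m$ in the interior of $S_d$. {\rm(C3)} $G$ is convex.
\end{assC}

These are the assumptions of \cite{HSC}, with two differences. The Lipschitz continuity of $G$, which follows there from (C), is listed in (A). In (B) we ask for Lipschitz continuity in $t$ as well as in $m$. The latter condition is not used in Theorems~\ref{th:exist} and~\ref{th:value}.

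At a point $z=(t,m)$ where $\psi$ is differentiable, set
\[
\sG^a\psi(z):=\partial_t\psi(z)+\nabla\psi(z)\cdot b(m,a)+F(t,a,m),\qquad \sL[\psi](z):=-\min_{a\in A}\sG^a\psi(z).
\]
The first line of \eqref{eq:hjb} is $\sL[V]=0$. Let $a^\psi(z)$ denote a minimizer above.

Under (B), the maximizer in \eqref{eq:ham} is unique, and we take the $i$th row of $a^\psi(z)$ to be this maximizer at $p=D^i\psi(z)$. Adding the first-order optimality conditions at two points shows that the maximizer is Lipschitz in $(t,m,p)$. Strong convexity and the boundedness of $\nabla_af$ also give
\begin{gather}
\sG^a\psi(z)\ge-\sL[\psi](z)+\lambda|a-a^\psi(z)|_m^2,\label{eq:growth}\\
|F(t,a,m)-F(t,a',m)|+|b(m,a)-b(m,a')|\le C|a-a'|_m.\label{eq:lipa}
\end{gather}

\subsection{Known Regularity Results for the MFCP}
\begin{proposition}[{\cite[Theorem 2.9]{Cec}}]
\label{prop:cec}
Under {\rm(A)--(C)}, $V$ belongs to $\sC^{1,1}(\Omega)$ and is a classical solution of \eqref{eq:hjb}.
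\end{proposition}

The following facts are standard. We recall the argument because we will apply them to smoothed costs $F$, for which no function $f$ is specified.

\begin{proposition}
\label{prop:basic}
$V$ is Lipschitz, and $\sL[V]=0$ at every interior point of differentiability. If the derivatives of $G$ and of every $F(\cdot,a,\cdot)$ are $\kappa$-Lipschitz, with $\kappa\ge1$, then $V(z)-C\kappa|z|^2$ is concave on $\Omega$. The constants depend only on $d,T,M,\|F\|_\infty$ and the Lipschitz constants in {\rm(A)}.
\end{proposition}

\begin{proof}
After rescaling time, $V(t,m)$ is the infimum over controls $\alpha$ on $[0,1]$ of
\[
(T-t)\int_0^1F(t+(T-t)r,\alpha_r,\mu_r)\,dr+G(\mu_1),\qquad \dot\mu=(T-t)b(\mu,\alpha),\quad\mu_0=m.
\]
The ODE is linear, so the first and second derivatives of $\mu_r$ in $(t,m)$ are bounded uniformly in $r$ and $\alpha$. The displayed functions of $(t,m)$ are thus uniformly Lipschitz, and under the additional hypothesis their derivatives are $C\kappa$-Lipschitz. Taking the infimum gives the Lipschitz and concavity claims. At an interior point $z$ of differentiability, the dynamic programming principle reads $\inf_\alpha\int_t^{t+\tau}\sG^{\alpha_s}V(z)\,ds=o(\tau)$. This means that $\sL[V](z)=0$.
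\end{proof}

\section{The DGM Algorithm and the Main Convergence Results}
\label{sec:main}
\subsection{DGM Algorithm}
Fix a bounded, nonconstant activation function $\sigma\in\sC^2(\R)$, such as $\tanh$. Let $\mathfrak C(\sigma)$ be the class of feedforward networks with input $(t,m)$ and an affine output layer. An \emph{approximator} is a function
\[
\varphi=\min\{\psi_1,\dots,\psi_P\},\qquad\psi_k\in\sC^{1,1}(\Omega),
\]
given together with its branches $\psi_k$. It is a \emph{pooled network} if all branches lie in $\mathfrak C(\sigma)$. An approximator is Lipschitz, so its residual is defined almost everywhere. The loss of \cite{HSC} is
\[
L(\varphi):=L_1+L_2,\qquad L_1:=\|\sL[\varphi]\|_{L^\infty(\Omega)},\qquad L_2:=\|\varphi(T,\cdot)-G\|_\infty.
\]
Their Algorithm 1, which performs gradient steps on sampled versions of these two norms, can be run on a pooled network without change. We measure the size of the derivatives by
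\[
K(\varphi):=2+\max_k\big(\|D\psi_k\|_\infty+\operatorname{Lip}(D\psi_k)\big).
\]
If $\sigma'$ and $\sigma''$ are bounded, the chain rule shows that $\log K$ is at most a constant times the depth times $\log(2+|\theta|)$, where $\theta$ is the parameter vector.

To define the feedback we need to handle ties between branches. Call $\psi_k$ \emph{active} at $z$ if $z$ lies in the closure of the interior of $\{\psi_k=\varphi\}$. The closed sets $\{\psi_k=\varphi\}$ form a finite cover of $\Omega$, so the union of their interiors is dense. Hence every point has an active branch. By continuity,
\begin{equation}
\label{eq:active}
\psi_k(z)=\varphi(z)\quad\text{and}\quad|\sL[\psi_k](z)|\le L_1\qquad\text{if $\psi_k$ is active at }z.
\end{equation}
The \emph{learned feedback} is $a^\varphi(z):=a^{\psi_k}(z)$, where $k$ is the smallest active index.

\subsection{Neural Network Approximators}
By \cite[Theorem 3]{Hor}, every smooth function on $\R^{d+1}$ can be approximated in $\sC^2(\Omega)$ by elements of $\mathfrak C(\sigma)$. We will also smooth functions on $\Omega$ by
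\begin{equation}
\label{eq:smooth}
v_\eta(z):=\int v((1-\eta)z+\eta y)\varrho(y)\,dy,\qquad0<\eta\le1/2,
\end{equation}
where $\varrho$ is a smooth probability density with compact support in the interior of $\Omega$. The function $v_\eta$ extends smoothly to $\R^{d+1}$. If $v$ is $1$-Lipschitz, then so is $v_\eta$, and $\|v_\eta-v\|_\infty\le C\eta$ and $\|D^2v_\eta\|_\infty\le C/\eta$. The same construction applies on $S_d$.

\begin{theorem}
\label{th:exist}
Under {\rm(A)}, for every $\eps\in(0,1]$ there is a pooled network $\varphi$ with $L(\varphi)\le\eps$ and $K(\varphi)\le C/\eps$.
\end{theorem}

\begin{proof}
Smooth $F(\cdot,a,\cdot)$ and $G$ by \eqref{eq:smooth}, and let $\bar V$ and $\bar\sL$ be the resulting value function and operator. Then $|\bar\sL[\psi]-\sL[\psi]|\le C\eta$ for all $\psi$, and $|\bar V(T,\cdot)-G|\le C\eta$. By Proposition~\ref{prop:basic}, $\bar V$ is $C$-Lipschitz and $\bar V-\kappa|z|^2$ is concave, with $\kappa=C/\eta$.

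Given $\delta\in(0,1)$, choose a finite $\delta$-net $\{z_k\}$ of $\Omega$ consisting of interior points at which $\bar V$ is differentiable. Define
\[
q_k(z):=\bar V(z_k)+D\bar V(z_k)\cdot(z-z_k)+2\kappa|z-z_k|^2.
\]
Concavity and the net property give, respectively,
\[
q_k(z)\ge\bar V(z)+\kappa|z-z_k|^2,\qquad\min_kq_k(z)\le\bar V(z)+C\delta+2\kappa\delta^2.
\]
Take $\psi_k\in\mathfrak C(\sigma)$ within $\delta$ of $q_k$ in $\sC^2(\Omega)$, and let $\varphi=\min_k\psi_k$. Then $K(\varphi)\le C/\eta$, and $\varphi\to\bar V$ uniformly as $\delta\to0$ with $\eta$ fixed.

If $\psi_k(z)=\varphi(z)$, the two inequalities above imply $\kappa|z-z_k|^2\le C\delta+2\kappa\delta^2$. Therefore $|z-z_k|+|D\psi_k(z)-D\bar V(z_k)|\to0$ as $\delta\to0$, uniformly over such pairs $(z,k)$. Since $\bar\sL[\bar V](z_k)=0$ and $D\bar V$ is bounded, $\bar\sL[\psi_k](z)\to0$ uniformly over these pairs. At almost every $z$ we have $D\varphi(z)=D\psi_k(z)$ for such a $k$. Thus $L(\varphi)\le C\eta$ for small $\delta$, and we take $\eta$ to be a small multiple of $\eps$.
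\end{proof}

\subsection{Convergence of Neural Network Approximators to the Value Function}
\begin{theorem}
\label{th:value}
Under {\rm(A)}, every approximator satisfies
\[
|\varphi(t,m)-V(t,m)|\le(T-t)L_1+L_2\qquad\text{on }\Omega.
\]
In particular, $L(\varphi^n)\to0$ implies that $\varphi^n\to V$ uniformly.
\end{theorem}

\begin{proof}
Let $\beta$ be any control, with flow $\nu$ from $z=(t,m)$. For almost every $s$, both $\nu_s$ and $\varphi(s,\nu_s)$ are differentiable in $s$. If $\psi_k$ is active at such a point $(s,\nu_s)$, the nonnegative function $r\mapsto(\psi_k-\varphi)(r,\nu_r)$ vanishes at $s$, and so does its derivative. By \eqref{eq:active},
\[
\frac d{ds}\varphi(s,\nu_s)+F(s,\beta_s,\nu_s)=\sG^{\beta_s}\psi_k(s,\nu_s)\ge-L_1.
\]
Integrating, we get
\begin{equation}
\label{eq:sub}
\int_t^{t+\tau}F(s,\beta_s,\nu_s)\,ds+\varphi(t+\tau,\nu_{t+\tau})\ge\varphi(z)-L_1\tau,\qquad0\le\tau\le T-t.
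\end{equation}
With $\tau=T-t$, this gives $\varphi(z)\le V(z)+(T-t)L_1+L_2$.

For the other inequality, let $t<T$ and divide $[t,T]$ into steps of equal length $h$, with endpoints $t_j$. Define the \emph{sample-and-hold control} $\alpha$ and its flow $\mu$ from $z$ recursively, by setting $\alpha_s=a^\varphi(t_j,\mu_{t_j})$ on $[t_j,t_{j+1})$. Let $\psi_k$ be the branch used at time $t_j$. On this step, $s\mapsto\sG^{\alpha_s}\psi_k(s,\mu_s)$ is $CK$-Lipschitz, and its initial value is $-\sL[\psi_k](t_j,\mu_{t_j})\le L_1$. Moreover, $\psi_k=\varphi$ at the start of the step and $\psi_k\ge\varphi$ at its end. Summing over steps, we obtain
\begin{equation}
\label{eq:super}
\int_t^{t+\tau}F(s,\alpha_s,\mu_s)\,ds+\varphi(t+\tau,\mu_{t+\tau})\le\varphi(z)+(L_1+CKh)\tau
\end{equation}
whenever $\tau$ is a multiple of $h$. Take $\tau=T-t$ and let $h\to0$.
\end{proof}

\subsection{Convergence of the Learned Feedback to the Optimal Control}
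Let $\sD$ be the set of points of $[0,T)\times S_d$ at which $V$ is differentiable. This set has full measure, and the optimal feedback $a^V$ is defined on it. For $z\in\sD$, put
\[
\Lambda(z):=1+\sup_{z'\in\sD\setminus\{z\}}\frac{|DV(z')-DV(z)|}{|z'-z|}\in[1,\infty].
\]
Under (A)--(C), Proposition~\ref{prop:cec} shows that $\sD=[0,T)\times S_d$ and that $\Lambda$ is bounded. Under (A) and (C1) alone, $\Lambda$ is finite almost everywhere, by Proposition~\ref{prop:basic} and Alexandrov's theorem on the almost everywhere differentiability of the gradient of a concave function.

\begin{theorem}
\label{th:control}
Assume {\rm(A)} and {\rm(B)}.
\begin{enumerate}
\item[(i)] If approximators $\varphi^n$ satisfy $\sqrt{L(\varphi^n)}\log K(\varphi^n)\to0$, then $|a^{\varphi^n}(t,m)-a^V(t,m)|_m\to0$, uniformly on every compact subset of $\sD$.
\item[(ii)] For every approximator $\varphi$ and every $z=(t,m)\in\sD$ with $\Lambda(z)<\infty$,
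\begin{equation}
\label{eq:main}
|a^\varphi(z)-a^V(z)|_m\le C\Big((\Lambda(z)L)^{1/3}+\sqrt L\log K+\sqrt{\frac{L_2}{T-t}}\,\Big).
\end{equation}
\item[(iii)] If {\rm(C)} also holds and $\varphi$ has one branch, then for each $T'<T$,
\[
\max_{(t,m)\in[0,T']\times S_d}|a^\varphi(t,m)-a^V(t,m)|_m\le C_{T'}\,\omega(L,K).
\]
\end{enumerate}
\end{theorem}

The proof compares the sample-and-hold control with a regular competitor. A mismatch between their endpoints would be multiplied by the Lipschitz constant of $\varphi$, which may be exponentially large. We therefore need a competitor that has exactly the same endpoints, and whose regularity does not depend on them.

\begin{lemma}
\label{lem:replace}
Assume {\rm(A)} and {\rm(B)}. Let $I=[s_0,s_1]\subset[0,T]$ have length $\tau$, and let $\alpha$ be a control on $I$ with flow $\mu$. There is a $C$-Lipschitz control $\beta:I\to A$ whose flow $\nu$ from $(s_0,\mu_{s_0})$ satisfies $\nu_{s_1}=\mu_{s_1}$ and
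\[
\frac\lambda2\int_I|\alpha_s-\beta_s|^2_{\mu_s}\,ds\le\int_I\big(F(s,\alpha_s,\mu_s)-F(s,\beta_s,\nu_s)\big)ds+C\tau^3.
\]
\end{lemma}

\begin{proof}
Freeze the cost by setting $\ell_i(a):=f(s_0,i,a,\mu_{s_0})-f(s_0,i,0,\mu_{s_0})$. These functions and their gradients are bounded by $C$. Let $\mathsf H_i(p):=\max_a\{-a\cdot p-\ell_i(a)\}$, and let $\pi_i(p)$ be the maximizer, which is a $C$-Lipschitz function of $p$. For $u\in\R^d$, write $\Delta^iu:=(u_j-u_i)_{j\ne i}$. Given $\xi\in\R^d$, solve the globally Lipschitz system
\[
\dot u_i=\mathsf H_i(\Delta^iu)\quad\text{on }I,\qquad u(s_1)=\xi.
\]
Let $\beta^\xi$ be the control with rows $\pi_i(\Delta^iu)$, and let $\nu^\xi$ be its flow from $(s_0,\mu_{s_0})$.

\emph{Step 1: $\beta^\xi$ is Lipschitz in time, uniformly in $\xi$.} We have
\[
\Big|\mathsf H_i(\Delta^iu)-M\sum_{k\in\lbrs d}(u_i-u_k)_+\Big|\le\|\ell_i\|_\infty.
\]
The function $x\mapsto M\sum_k(x-u_k)_+$ is $dM$-Lipschitz and is the same for every $i$. Consequently,
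\begin{equation}
\label{eq:gaps}
|\dot u_j-\dot u_i|\le dM|u_j-u_i|+C.
\end{equation}
Fix $R:=1+\sup|\nabla_af|$, and let $[\,\cdot\,]_R$ denote coordinatewise truncation to $[-R,R]$. By \eqref{eq:gaps}, $[u_j-u_i]_R$ is $(dMR+C)$-Lipschitz in time. The point $a=\pi_i(p)$ is characterized by the conditions that $p_j+\partial_j\ell_i(a)$ is nonnegative if $a_j<M$ and nonpositive if $a_j>0$. Truncating $p_j$ does not change the sign of this quantity. Hence $\pi_i(p)=\pi_i([p]_R)$, and the claim follows.

\emph{Step 2: matching the endpoint.} For a control $\gamma$ with flow $\rho$ from $(s_0,\mu_{s_0})$, let $c(\gamma):=\int_I\sum_i\rho^i_s\ell_i(\gamma^i_s)\,ds$. Differentiating $u\cdot\rho$ gives
\[
c(\gamma)+\xi\cdot\rho_{s_1}-u(s_0)\cdot\mu_{s_0}=\int_I\sum_i\rho^i\big(\ell_i(\gamma^i)+\gamma^i\cdot\Delta^iu+\mathsf H_i(\Delta^iu)\big)ds.
\]
The integrand is at least $\lambda|\gamma-\beta^\xi|^2_\rho$, and it vanishes for $\gamma=\beta^\xi$. Subtracting the identities for $\alpha$ and $\beta^\xi$, we find
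\begin{equation}
\label{eq:dual}
c(\alpha)-c(\beta^\xi)\ge\lambda\int_I|\alpha-\beta^\xi|^2_\mu\,ds+\xi\cdot(\nu^\xi_{s_1}-\mu_{s_1}).
\end{equation}
For each $n\ge1$, the map $\xi\mapsto n(\nu^\xi_{s_1}-\mu_{s_1})$ is continuous and bounded. By Brouwer's theorem it has a fixed point $\xi_n$. At this point, the last term of \eqref{eq:dual} equals $n|\nu^{\xi_n}_{s_1}-\mu_{s_1}|^2$. The left side is bounded, so $\nu^{\xi_n}_{s_1}\to\mu_{s_1}$. By Step 1 and the Arzel\`a--Ascoli theorem, a subsequence of $\beta^{\xi_n}$ converges uniformly to a $C$-Lipschitz control $\beta$. Its flow $\nu$ satisfies $\nu_{s_1}=\mu_{s_1}$, and
\[
c(\alpha)-c(\beta)\ge\lambda E,\qquad E:=\int_I|\alpha-\beta|^2_\mu\,ds.
\]

\emph{Step 3: restoring the cost.} The function $\Phi(s,a,m):=F(s,a,m)-\sum_im_i\ell_i(a^i)$ is $C$-Lipschitz in $m$. By (B), the gradients in $a$ of $f(s,i,a,\mu_s)$ and of $\ell_i(a)$ differ by at most $C\tau$ for $s\in I$. Thus
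\[
|\Phi(s,\alpha_s,\mu_s)-\Phi(s,\beta_s,\nu_s)|\le C\tau|\alpha_s-\beta_s|_{\mu_s}+C|\mu_s-\nu_s|.
\]
Gronwall's inequality and \eqref{eq:lipa} give $\sup_I|\mu-\nu|\le C\int_I|\alpha-\beta|_\mu\,ds\le C\sqrt{\tau E}$. The integral of the last display over $I$ is therefore at most $C\tau^{3/2}\sqrt E\le\frac\lambda2E+C\tau^3$. Together with Step 2, this proves the lemma.
\end{proof}

The next proposition relates the learned feedback at a single point to time averages of a nearly optimal control.

\begin{proposition}
\label{prop:dyadic}
Assume {\rm(A)} and {\rm(B)}. Let $\varphi$ be an approximator with $L_1\le\eps$, where $\eps\in(0,1]$, and let $z=(t,m)$ with $t<T$. There is a control $\alpha$ such that
\begin{equation}
\label{eq:nearopt}
J(z,\alpha)-V(z)\le C\eps(T-t)+2L_2
\end{equation}
and, for every integer $l\ge0$,
\begin{equation}
\label{eq:dyadic}
|a^\varphi(z)-\bar\alpha_l|_m\le C\big(\tau_l+\sqrt\eps\log(K/\eps)\big),
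\end{equation}
where $\tau_l:=2^{-l}(T-t)$ and $\bar\alpha_l$ is the mean of $\alpha$ over $I_l:=[t,t+\tau_l]$.
\end{proposition}

\begin{proof}
Let $n\ge0$ be the least integer with $K\tau_n\le\eps$. Then $n\le C\log(K/\eps)$. Let $\alpha$ be the sample-and-hold control with step $h=\tau_n$, and let $\mu$ be its flow. Inequality \eqref{eq:super} with $\tau=T-t$ and Theorem~\ref{th:value} give \eqref{eq:nearopt}. For $l\ge n$ we have $\bar\alpha_l=a^\varphi(z)$.

Fix $l<n$, and take $\beta$ and $\nu$ from Lemma~\ref{lem:replace} on $I_l$. Subtract \eqref{eq:sub} from \eqref{eq:super}, with $\tau=\tau_l$. The two flows have the same endpoints, so the values of $\varphi$ cancel and
\[
\int_{I_l}\big(F(s,\alpha_s,\mu_s)-F(s,\beta_s,\nu_s)\big)ds\le C\eps\tau_l.
\]
The lemma, the inequality \eqref{eq:weights}, and the bound $|\beta_s-\beta_t|\le C\tau_l$ now yield
\[
\frac1{\tau_l}\int_{I_l}|\alpha_s-\beta_t|^2_m\,ds\le C(\eps+\tau_l^2).
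\]
By Jensen's inequality, both $\bar\alpha_l$ and $\bar\alpha_{l+1}$ are within $C(\sqrt\eps+\tau_l)$ of $\beta_t$ in the seminorm $|\cdot|_m$. Hence $|\bar\alpha_l-\bar\alpha_{l+1}|_m\le C(\sqrt\eps+\tau_l)$. Summing these bounds over the indices $l,\dots,n-1$ proves \eqref{eq:dyadic}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:control}]
By the definition of $V$, every control $\alpha$ with flow $\mu$ from $z$ satisfies
\begin{equation}
\label{eq:dpp}
\int_t^{t+\tau}F(s,\alpha_s,\mu_s)\,ds+V(t+\tau,\mu_{t+\tau})-V(z)\le J(z,\alpha)-V(z).
\end{equation}

(i) Choose positive numbers $\eps_n\ge L(\varphi^n)$ with $\sqrt{\eps_n}\log K(\varphi^n)\to0$. Since $K\ge2$, both $\eps_n$ and $r_n:=\sqrt{\eps_n}\log(K(\varphi^n)/\eps_n)$ tend to zero. Let $z_n=(t_n,m_n)\to z=(t,m)\in\sD$, and pass to a subsequence along which $a_n:=a^{\varphi^n}(z_n)$ has a limit $a$.

Fix $l$ with $2^{-l}TdM\le1$, and put $s_n:=2^{-l}(T-t_n)$. Let $\alpha^n$ be the control of Proposition~\ref{prop:dyadic} at $z_n$, with flow $\mu^n$. Since $F$ is convex in the control and $b$ is linear in it, \eqref{eq:lipa} and \eqref{eq:dyadic} imply
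\begin{gather*}
\int_{t_n}^{t_n+s_n}F(s,\alpha^n_s,\mu^n_s)\,ds\ge s_nF(t_n,a_n,m_n)-Cs_n(s_n+r_n),\\
|\mu^n_{t_n+s_n}-m_n-s_nb(m_n,a_n)|\le Cs_n(s_n+r_n).
\end{gather*}
Insert these bounds in \eqref{eq:dpp}, use \eqref{eq:nearopt} and the Lipschitz continuity of $V$, and let $n\to\infty$. With $\tau=2^{-l}(T-t)$, we get
\[
\tau F(t,a,m)+V(t+\tau,m+\tau b(m,a))-V(z)\le C\tau^2.
\]
The choice of $l$ ensures that $m+\tau b(m,a)\in S_d$. Dividing by $\tau$ and letting $l\to\infty$ gives $\sG^aV(z)\le0$. On the other hand, the dynamic programming principle with constant controls gives $\sG^{a'}V(z)\ge0$ for all $a'\in A$. Thus $a$ minimizes $a'\mapsto\sG^{a'}V(z)$, and \eqref{eq:growth} shows that $|a-a^V(z)|_m=0$.

Let $v_n$ and $v$ be the maps obtained from $a^{\varphi^n}$ and $a^V$ by multiplying the $i$th row by $\sqrt{m_i}$. We have shown that $v_n(z_n)\to v(z)$ whenever $z_n\to z\in\sD$. This is continuous convergence on $\sD$, which implies uniform convergence on compact subsets.

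(ii) Controls are bounded, so we may assume $L\le1$. Take $\eps\in(0,1]$ with $\eps\ge L$, let $\alpha$ be given by Proposition~\ref{prop:dyadic}, and write $\Lambda=\Lambda(z)$. At interior points $z'=(s,m')$ of $\sD$ we have $\sL[V](z')=0$ and $|a^V(z')-a^V(z)|\le C\Lambda|z'-z|$. Hence \eqref{eq:growth} gives
\begin{equation}
\label{eq:local}
\sG^aV(z')\ge\frac\lambda2|a-a^V(z)|^2_{m'}-C\Lambda^2|z'-z|^2\qquad\text{for all }a\in A.
\end{equation}
At each time, the flow of $\alpha$ is an injective affine function of its initial distribution. By Fubini's theorem, for almost every initial distribution the flow is at such a point $z'$ at almost every time. Integrate \eqref{eq:local} along these flows over $I_l$, and let the initial distribution tend to $m$. In view of \eqref{eq:dpp},
\[
\frac\lambda2\int_{I_l}|\alpha_s-a^V(z)|^2_{\mu_s}\,ds\le J(z,\alpha)-V(z)+C\Lambda^2\tau_l^3.
\]
Combining this with Jensen's inequality, \eqref{eq:weights}, \eqref{eq:nearopt}, and \eqref{eq:dyadic}, we obtain for every $l\ge0$
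\[
|a^\varphi(z)-a^V(z)|_m\le C\Big(\Lambda\tau_l+\sqrt{\frac{\eps(T-t)+L_2}{\tau_l}}+\sqrt\eps\log(K/\eps)\Big).
\]
Let $\tau_*:=(\eps/\Lambda^2)^{1/3}$. If $T-t>\tau_*$, choose $l$ with $\tau_*/2<\tau_l\le\tau_*$. The first two terms are then at most $C(\Lambda\eps)^{1/3}$. Otherwise choose $l=0$, in which case their sum is at most $(\Lambda\eps)^{1/3}+\sqrt\eps+\sqrt{L_2/(T-t)}$. Finally, $\sqrt\eps\,(1+\log(1/\eps))\le C\eps^{1/3}$. Letting $\eps$ decrease to $L$ proves \eqref{eq:main}.

(iii) The bound by a constant is trivial, and the bound by $C_{T'}(L^{1/3}+\sqrt L\log K)$ follows from (ii). For the remaining bound we may assume $0<L\le1$. Let $w=\varphi-V$. Taylor's formula, Theorem~\ref{th:value}, and Proposition~\ref{prop:cec} give
\[
|\nabla w(t,m)\cdot(e_j-m)|\le C(L/r+Kr),\qquad0<r\le1.
\]
With $r=\sqrt{L/K}$, this yields $|D^iw|\le C\sqrt{LK}$. The claim follows because the maximizer in \eqref{eq:ham} is Lipschitz in $p$.
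\end{proof}

\begin{remark}
The networks of Theorem~\ref{th:exist} have $\sqrt L\log K\le\sqrt\eps\log(C/\eps)$. The hypothesis of part (i) can therefore be met for every problem satisfying (A) and (B). If (C) holds and the terminal condition is imposed exactly, then the last term of \eqref{eq:main} vanishes and the estimate is uniform on $[0,T)\times S_d$.
\end{remark}

\subsection{Application to the $N$-Agent Problem}
Let $\beta^\varphi$ be the $N$-agent control in which each agent in state $i$ uses the $i$th row of $a^\varphi(s,\mu^N_s)$.

\begin{corollary}
\label{cor:N}
Assume {\rm(A)--(C)}. For every approximator, every $N$, and every initial time and configuration,
\[
J^N(\beta^\varphi)-\inf_\beta J^N(\beta)\le C\Big(\frac1N+L^{1/3}+\sqrt L\log K\Big).
\]
\end{corollary}

\begin{proof}
Since $V\in\sC^{1,1}(\Omega)$, a jump of one agent from $i$ to $j$ changes $V(s,\mu^N_s)$ by $N^{-1}(D^iV)_j+O(N^{-2})$. The total jump rate is at most $NdM$. Dynkin's formula and \eqref{eq:hjb} therefore give, uniformly in $\beta$,
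\[
J^N(\beta)=V(t,\mu^N_t)+\E\int_t^T\frac1N\sum_kR\big(s,X^k_s,\beta^k(s,\mathbf X_s),\mu^N_s\big)ds+O(1/N),
\]
where $R(s,i,a,m):=f(s,i,a,m)+a\cdot D^iV(s,m)+H^i(s,m,D^iV(s,m))$. Since $R\ge0$, we have $\inf_\beta J^N(\beta)\ge V(t,\mu^N_t)-C/N$. Also, $R$ is $C$-Lipschitz in $a$ and vanishes at the $i$th row of $a^V(s,m)$. For $\beta=\beta^\varphi$, the integrand is thus at most $C\sup_m|a^\varphi(s,m)-a^V(s,m)|_m$. Integrating \eqref{eq:main} in time completes the proof.
\end{proof}

By comparison, applying Dynkin's formula to a smooth network $\varphi$ itself produces an error term of order $K/N$, which is small only if the number of agents is much larger than $K$.

\section{Examples and Sharpness}
\label{sec:examples}
In this section $d=2$, and we identify $m$ with $x=m_1\in[0,1]$.

\subsection{The Need for Pooling}
\begin{example}
\label{ex:nonconvex}
Let $M=1$, $T=1/2$, $f=a^2/2$, and $g^1=g^2=-10(x-1/2)^2$. All assumptions except (C3) hold. We claim that $L(\psi)\ge1/8$ for every $\psi\in\sC^{1,1}(\Omega)$.

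First, $V(0,x)\le-1/4$ for all $x$. By symmetry we may assume $x\ge1/2$, and then the constant control $a_{12}=0$, $a_{21}=1$ costs at most $\frac18-\frac{10}4(1-e^{-1/2})^2<-\frac14$.

Next, the feedback $a^\psi$ is Lipschitz, so the endpoint of its closed-loop flow from $(0,x)$ is continuous in $x$. This endpoint is at least $e^{-1/2}>1/2$ for $x=1$, and at most $1-e^{-1/2}<1/2$ for $x=0$. For some $x$ it equals $1/2$, and the cost of that trajectory is nonnegative. Integrating $\sG^{a^\psi}\psi\le L_1$ along it gives $\psi(0,x)\ge-L(\psi)$. Theorem~\ref{th:value} gives $\psi(0,x)\le-1/4+L(\psi)$, and the claim follows.
\end{example}

\subsection{Optimality of the Rate}
\begin{theorem}
\label{th:sharp}
There are an MFCP with $d=2$ and $T=M=1$ satisfying {\rm(A)--(C)}, and constants $c,\eps_0,K_0>0$, with the following property. For all $\eps\in(0,\eps_0]$ and $K\ge K_0$, some $\varphi\in\mathfrak C(\sigma)$ satisfies
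\[
L(\varphi)\le\eps,\qquad K(\varphi)\le K,\qquad\max_{(t,m)\in[0,1/2]\times S_2}|a^\varphi(t,m)-a^V(t,m)|_m\ge c\,\omega(\eps,K).
\]
\end{theorem}

Taking $\log K=\gamma\eps^{-1/2}$ for any fixed $\gamma>0$, and letting $\eps\to0$, produces networks whose loss vanishes and whose controls do not converge uniformly on $[0,1/2]\times S_2$. Hence the condition in Theorem~\ref{th:control}(i) cannot be replaced by $\sqrt L\log K\le\gamma$, however small $\gamma$ is.

\begin{proof}
We have
\begin{equation}
\label{eq:split}
\omega(\eps,K)\le\min\{\sqrt{\eps K},\eps^{1/3}\}+\min\{1,\sqrt\eps\log K\},
\end{equation}
so it suffices to attain a fixed multiple of each term on the right. It also suffices to do so with a function $\varphi\in\sC^{1,1}(\Omega)$ such that $L(\varphi)\le\eps/2$ and $K(\varphi)\le K/2$. Indeed, the smoothings \eqref{eq:smooth} of $\varphi$ converge in $\sC^1$ and do not increase $K(\varphi)$, and they can be approximated by networks in $\sC^2$. Fix a smooth function $\chi:\R\to[0,1]$ that is supported in $[-1,1]$, equals $1$ on $[-1/4,1/4]$, and satisfies $|\chi'|\le2$.

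\emph{Step 1: the problem.} Let
\[
f(t,1,a,m):=\tfrac12a^2+te^ta,\qquad f(t,2,a,m):=f(t,1,1-a,m).
\]
Put $\Gamma(r):=\max_{a\in[0,1]}(ar-a^2/2)$, so that $\Gamma'$ is the projection onto $[0,1]$. Then $\sL[\varphi]=-\varphi_t-(1-x)\varphi_x+\Gamma(\varphi_x-te^t)$. If we write $\varphi(t,x)=u(t,y)$ with $y=e^t(x-1)$, this becomes
\begin{equation}
\label{eq:reduced}
\sL[\varphi]=-u_t+\Gamma(e^t(u_y-t)),\qquad a^\varphi_{12}=1-a^\varphi_{21}=\Gamma'(e^t(u_y-t)).
\end{equation}
In particular, the $|\cdot|_m$-distance between two such feedbacks is the absolute difference of their entries $a_{12}$.

We construct exact solutions by characteristics. Let $\Theta(t,q):=\int_0^t\Gamma(e^s(q-s))\,ds$. Then
\[
0\le\Theta_{qq}(t,q)=\int_0^te^{2s}\mathbf 1_{\{0<e^s(q-s)<1\}}\,ds\le\min\{4,8q_+\}.
\]
Suppose that $p:\R\to[-1,1]$ is Lipschitz and satisfies
\begin{equation}
\label{eq:nocross}
\min\{4,8p_+\}\,|p'|\le3/4\qquad\text{a.e.}
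\end{equation}
The map $\eta\mapsto y=\eta-\Theta_q(t,p(\eta))$ then has slope at least $1/4$. Its inverse $\eta(t,y)$ is increasing in $y$ and Lipschitz in $(t,y)$, with an absolute constant. Define
\[
u^p(t,y):=\int_{-1}^\eta p(r)\,dr+p(\eta)(y-\eta)+\Theta(t,p(\eta)),\qquad\eta=\eta(t,y).
\]
Differentiation gives $u^p_y=p(\eta)$ and $u^p_t=\Gamma(e^t(p(\eta)-t))$. Thus $u^p$ is a $\sC^{1,1}$ function with zero residual on $[0,1]\times\R$, and the corresponding $\varphi$ has $K(\varphi)\le C(1+\|p'\|_\infty)$. The difference of two such solutions solves a linear transport equation with bounded Lipschitz velocity, so
\begin{equation}
\label{eq:contract}
\|u^p-u^{\tilde p}\|_\infty\le\|p-\tilde p\|_{L^1(\R)}.
\end{equation}

The function $p_0(\eta):=\frac18\min\{(\eta+\frac34)_+,\frac14\}$ satisfies \eqref{eq:nocross}. Set $g^1(x)=g^2(x):=u^{p_0}(1,e(x-1))$. This terminal cost is $\sC^{1,1}$, and it is convex because $p_0$ is nondecreasing. Condition (C2) holds because $f$ is convex in $a$ and independent of $m$. So (A)--(C) hold, and Theorem~\ref{th:value} shows that $V$ corresponds to $u^{p_0}$.

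\emph{Step 2: the first term of \eqref{eq:split}.} Let $\kappa\ge1$ and $0<\delta\le1/(64\kappa)$. Put $\eta_\delta:=-\frac34+8\delta$, so that $p_0(\eta_\delta)=\delta$, and define
\[
p(\eta):=p_0(\eta)-\delta\chi\big(\kappa(\eta-\eta_\delta)/\delta\big).
\]
On the support of the perturbation we have $p\le2\delta$ and $|p'|\le3\kappa$, so \eqref{eq:nocross} holds. By \eqref{eq:contract}, the function $\varphi$ corresponding to $u^p$ has $L(\varphi)\le2\delta^2/\kappa$. It also has $K(\varphi)\le C_1\kappa$, for an absolute constant $C_1$. At $t=0$, $y=\eta_\delta$, its feedback differs from the optimal one by $\Gamma'(\delta)-\Gamma'(0)=\delta$. For $\eps\le1$ and $K\ge2C_1$, the choice
\[
\kappa:=\min\{K/(2C_1),\eps^{-1/3}\},\qquad\delta:=\sqrt{\eps\kappa}/64
\]
meets all the constraints and gives $\delta\ge c\min\{\sqrt{\eps K},\eps^{1/3}\}$.

\emph{Step 3: the second term of \eqref{eq:split}.} Since $\Theta_q\ge0$, we have $u^{p_0}_y=\frac1{32}$ for $y\ge-\frac12$. Introduce the coordinates
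\[
\tau:=\int_{1/64}^te^{2s}ds,\qquad\zeta:=y+\tfrac14+\int_{1/64}^te^{2s}\big(\tfrac1{32}-s\big)ds.
\]
Fix $r_0\in(0,1)$ so small that, on the box $B_0:=\{|\tau|,|\zeta|\le r_0\}$, we have $0<t<\frac12$, $-\frac12<y<0$, and $0<e^t(\frac1{32}+v-t)<1$ for all $|v|\le r_0$. Let $U(\tau,\zeta)$ be smooth and supported in $B_0$, with $|U_\zeta|\le r_0$. By \eqref{eq:reduced}, the function $\varphi=V+U$ has no terminal error and satisfies
\begin{equation}
\label{eq:burgers}
\sL[\varphi]=e^{2t}Q[U],\qquad|a^\varphi-a^V|_m=e^t|U_\zeta|,\qquad\text{where }Q[U]:=-U_\tau+\tfrac12U_\zeta^2.
\end{equation}

We build $U$ by raising the slope by the same amount on each of $n$ nested regions. Let $\Psi(\tau,\zeta):=\chi(\tau)\chi(\zeta)(\zeta+\tau/2)$ and $r_k:=8^{-k}r_0$, and set
\[
W(\tau,\zeta):=\sum_{k=0}^{n-1}r_k\Psi\Big(\frac\tau{r_k},\frac{\zeta+k\tau}{r_k}\Big).
\]
The $k$th term is supported in $B_k:=\{|\tau|,|\zeta+k\tau|\le r_k\}$. For $k\ge1$, points of $B_k$ satisfy $|\tau|,|\zeta+(k-1)\tau|\le r_{k-1}/4$. Hence the sets $B_k$ are nested, and on $B_k$ the cutoffs of all earlier terms equal $1$. The earlier terms therefore add up to $k\zeta+k^2\tau/2$ on $B_k$. For every smooth $v$,
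\[
Q\big[k\zeta+k^2\tau/2+v(\tau,\zeta+k\tau)\big]=Q[v](\tau,\zeta+k\tau),
\]
and $Q[r\Psi(\cdot/r)]=Q[\Psi](\cdot/r)$. At a point of $B_0$, apply these identities with the largest $k<n$ for which the point lies in $B_k$. This shows that $|Q[W]|\le\|Q[\Psi]\|_\infty$ everywhere, independently of $n$. Moreover, $W_\zeta(0,0)=n$ and $|W_\zeta|\le C_2n$, and the first two derivatives of $W$ are bounded by $C\sum_{k<n}(1+k)^28^k\le C32^n$.

Now take $U(\tau,\zeta):=\delta^2W(\tau,\zeta/\delta)$, where $0<\delta\le1$ and $C_2n\delta\le r_0$. Then $Q[U](\tau,\zeta)=\delta^2Q[W](\tau,\zeta/\delta)$. By \eqref{eq:burgers}, there is an absolute constant $C_3\ge1$ such that
\[
L(\varphi)\le C_3\delta^2,\qquad K(\varphi)\le C_332^n,
\]
while the error of the feedback at $\tau=\zeta=0$ is at least $n\delta$. Choose
\[
\delta:=\sqrt{\frac\eps{2C_3}},\qquad n:=\Big\lfloor\min\Big\{\frac{r_0}{C_2\delta},\ \log_{32}\frac K{2C_3}\Big\}\Big\rfloor.
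\]
If $\eps_0$ is small and $K_0$ is large, then $n\ge1$ and $n\delta\ge c\min\{1,\sqrt\eps\log K\}$.
\end{proof}

\section{Conclusion}
With a minimum in the output layer, the $L^\infty$-loss of \cite{HSC} gives a convergent approximation of the value function for every finite state MFCP with Lipschitz costs. Under Assumption B, the same loss also determines the optimal feedback, provided that $\log K=o(L^{-1/2})$. This condition is optimal, and so is the rate \eqref{eq:omega} for convex problems.

Like the theorems of \cite{HSC}, these results describe networks that have reached a small loss. We have not analyzed the optimizer or the error made in sampling the loss, and our constants depend on $d$. Lemma~\ref{lem:replace} uses the fact that all transitions share one rate bound $M$. We do not know whether Theorem~\ref{th:control} holds on a general transition graph without a Lipschitz bound on the networks.

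\end{document}
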